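# Bias and variance of the oracle local linear graphon estimator: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We give a short derivation of the pointwise bias and variance of the oracle local linear graphon estimator of Chandna et al. (2022). Their Theorem 1 cannot be proved as printed, because its variance formula is negative for some smooth graphons. We prove a corrected theorem for the ordinary least-squares fit divided by the observed edge density. It keeps their conditions: a graphon with continuous second derivatives, a fixed interior point, and a bandwidth that grows faster than $n^{1/2}$ and more slowly than the number of nodes $n$. The one added assumption is that the expected number of edges diverges, without which the network is empty with nonvanishing probability. Off the diagonal we recover the published leading bias, up to a remainder exponentially small in the expected number of edges, and the first published variance term. The variance term of order $1/n$ is different, and on the diagonal the other constants change too. The proof rests on one elementary integral and one Taylor expansion in the latent order statistics.

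*Some key words*: Exchangeable network; Graphon estimation; Inverse moment; Local linear regression; Order statistic.

## 1. INTRODUCTION

Estimating a graphon amounts to regressing edge indicators on node positions that are never observed. A useful benchmark is an oracle that reveals the ranks of these positions. Olhede & Wolfe (2014) used such an oracle to choose the bandwidth of the network histogram, and Chandna et al. (2022) extended the idea to local linear fitting. The main theorem of the latter paper states the bias and variance of the oracle local linear estimator, and their bandwidth rule is derived from it.

That theorem is false as stated: Example 1 below satisfies its hypotheses and makes its variance formula negative. We therefore prove a corrected statement, Theorem 1. Proposition 1 then recovers the published formulae under explicit conditions, and gives conditions under which the published variance fails. The original proof is in supplementary material that we have not seen, so we make no line-by-line comparison with it. We know of no other proof and no earlier correction.

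The estimator is a ratio, and two observations keep its analysis short. First, given the latent positions, the edge count in the denominator can be replaced by its mean in both the first and second moments, at a cost controlled by a one-dimensional integral. Second, once the nodes are sorted, numerator and denominator are weighted sums of the same quantities, with nonrandom weights. A single Taylor expansion therefore linearizes both, and the exact covariance of uniform order statistics yields the variance. Neither a Bahadur representation nor a $U$-statistic projection is needed. The only results quoted are the first two moments of uniform order statistics and the Dvoretzky–Kiefer–Wolfowitz inequality.

The ingredients have a long history. Equivalent kernels are standard in local regression (e.g., Ruppert & Wand, 1994; Fan & Gijbels, 1996). Our variance calculation is of the kind used for linear combinations of order statistics (e.g., Chernoff et al., 1967; Stigler, 1969), and Olhede & Wolfe (2014) had already bounded the contribution of the order statistics to the variance of oracle block averages. Obtaining inverse moments by integrating a generating function is an idea of Chao & Strawderman (1972). Relative fluctuations of order $n^{-1/2}$ in the edge density were studied by Bickel et al. (2011) and Wolfe & Olhede (2013), and a split of the variance into edge and node contributions is familiar from dyadic regression with observed regressors (e.g., Graham et al., 2020).

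## 2. PRELIMINARIES

DEFINITION 1. *Let $f:[0,1]^2\to[0,\infty)$ be symmetric with unit integral, and let $\rho_n>0$ satisfy $\rho_nf\leqslant1$. Draw $\xi_1,\ldots,\xi_n$ independently from $\mathrm{Un}[0,1]$. Given $\xi=(\xi_1,\ldots,\xi_n)$, the edge indicators $A_{ij}=A_{ji}$ $(i<j)$ are independent $\mathrm{Ber}\{\rho_nf(\xi_i,\xi_j)\}$ variables.*

Write $N=n(n-1)/2$, $M=\sum_{i<j}A_{ij}$ and $\hat\rho_n=M/N$. Let $g(x)=\int_0^1f(x,y)\,\mathrm dy$ be the degree function. Subscripts $u$ and $v$ on $f$ denote differentiation in its first and second arguments, and $\Delta f=f_{uu}+f_{vv}$. Throughout, $\zeta$ is a $\mathrm{Un}[0,1]$ variable and $I(\cdot)$ is the indicator function.

Let $\xi_{(1)}\leqslant\cdots\leqslant\xi_{(n)}$ be the ordered positions, and put $i_n=i/(n+1)$ and $\delta_i=\xi_{(i)}-i_n$. It is classical (e.g., David & Nagaraja, 2003) that

$$
E(\delta_i)=0,\qquad \mathrm{cov}(\delta_i,\delta_j)=\frac{\min(i_n,j_n)-i_nj_n}{n+2}=\frac{\mathrm{cov}\{I(\zeta\leqslant i_n),I(\zeta\leqslant j_n)\}}{n+2}. \tag{1}
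$$

The empirical distribution function $\hat F$ of the $\xi_i$ satisfies $\mathrm{pr}\{\sup_x|\hat F(x)-x|>t\}\leqslant2\exp(-2nt^2)$ for all $t>0$ (Dvoretzky et al., 1956; Massart, 1990). Since $\hat F(\xi_{(i)})=i/n$, the maximum $D=\max_i|\delta_i|$ is at most $\sup_x|\hat F(x)-x|+1/n$. Hence, for each fixed $k\geqslant1$,

$$
E(D^k)=O(n^{-k/2}). \tag{2}
$$

## 3. BIAS AND VARIANCE

### 3.1. *The oracle estimator and the published formulae*

Fix $0<u\leqslant v<1$; points with $u>v$ are handled by symmetry. Let $A^*_{ij}$ indicate an edge between the nodes of ranks $i$ and $j$. For a bandwidth $h$, define the window

$$
W=\{(i,j):\ i<j,\ |i_n-u|\leqslant h/(2n),\ |j_n-v|\leqslant h/(2n)\}.
$$

Regress $A^*_{ij}$ on $(1,i_n,j_n)$ over $W$, and let $\hat p^*$ be the value of the fitted plane at $(u,v)$. The oracle estimator is $\hat f^*=\hat p^*/\hat\rho_n$.

Two conventions are needed. Chandna et al. (2022) describe it as an implicit assumption that fitted values lie in $[0,1]$; we take the fit to be ordinary least squares, with no constraint imposed. We also set $0/0=0$, so that $\hat f^*=0$ for an empty network.

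Suppose that $f$ has continuous second-order partial derivatives, $h/n\to0$ and $h^2/n\to\infty$. Theorem 1 of Chandna et al. (2022) asserts that

$$
\mathrm{bias}(\hat f^*)=\frac{h^2}{24n^2}\,\Delta f(u,v)\{1+o(1)\}, \tag{3}
$$

$$
\mathrm{var}(\hat f^*)=\left[\frac{\langle f\rangle-\rho_n\langle f^2\rangle}{\rho_nh^2}+2\langle f_u\rangle\langle f_v\rangle\frac{u+v}{n+2}\left\{\frac{2n}{n+1}-(u+v)\right\}\right]\{1+o(1)\}, \tag{4}
$$

where $\langle\cdot\rangle$ is the average over the square of side $h/n$ centred at $(u,v)$.

*Example* 1. Take $f(x,y)=1+(x-1/2)(y-1/2)$, $\rho_n=1/2$ and $(u,v)=(1/4,3/4)$. Then $\langle f_u\rangle=1/4$ and $\langle f_v\rangle=-1/4$, while the first term in (4) is $O(h^{-2})=o(n^{-1})$. The right-hand side of (4) is therefore $-\{1+o(1)\}/(8n)$, which is eventually negative. Thus (4) fails for every admissible bandwidth sequence, whatever conventions are used to define the estimator.

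### 3.2. *The corrected theorem*

Write $f_0=f(u,v)$, and define

$$
\sigma^2=\mathrm{var}\{f_u(u,v)I(\zeta\leqslant u)+f_v(u,v)I(\zeta\leqslant v)+2f_0\,g(\zeta)\}, \tag{5}
$$

$$
(B,\kappa)=\begin{cases}\big(\Delta f(u,v)/24,\ 1\big), & u<v,\\[2pt] \big(\Delta f(u,u)/40+f_{uv}(u,u)/10,\ 6\big), & u=v.\end{cases}
$$

THEOREM 1. *Let $f$ have continuous second-order partial derivatives on $[0,1]^2$, and fix $0<u\leqslant v<1$. Suppose that $h/n\to0$, $h^2/n\to\infty$ and $N\rho_n\to\infty$ as $n\to\infty$. Then*

$$
\mathrm{bias}(\hat f^*)=\{B+o(1)\}\frac{h^2}{n^2}+O\{\exp(-N\rho_n/2)\}, \tag{6}
$$

$$
\mathrm{var}(\hat f^*)=\frac{\kappa f_0(1-\rho_nf_0)+o(1)}{\rho_nh^2}+\frac{\sigma^2+o(1)}{n}. \tag{7}
$$

The proof is in the Appendix. The first term in (7) is the Bernoulli noise of the edges in the window, and the second comes from sampling the nodes. In (5), the indicators describe the displacement of the sample quantiles at $u$ and $v$, while $2f_0g(\zeta)$ describes the fluctuation of $\hat\rho_n$. The constants change on the diagonal because the restriction $i<j$ makes the window a triangle with $(u,u)$ on its boundary.

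In Example 1 we have $g\equiv1$ and $\sigma^2=1/64$. The discrepancy is not only one of sign. For $f(x,y)=x+y$, with the same $\rho_n$ and $(u,v)$, formula (4) is asymptotic to $2/n$, whereas the true variance is asymptotic to $1/(12n)$.

*Remark* 1. A condition on sparsity is unavoidable. Since $\mathrm{pr}(M=0)\geqslant(1-\rho_n\max f)^N$, the ratio defining $\hat f^*$ is $0/0$ with nonvanishing probability along any subsequence on which $N\rho_n$ is bounded. Nor can the exponential term in (6) be dropped. If $f\equiv1$, symmetry gives $E(A^*_{ij}/M)=\mathrm{pr}(M>0)/N$, so the bias is exactly $-(1-\rho_n)^N$. This is much larger in magnitude than $h^2/n^2$ when, for instance, $h=n^{2/3}$ and $N\rho_n=\log\log n$.

*Remark* 2. If $\sigma>0$, the errors in (7) can be collected into one factor $1+o(1)$, as in (4). Indeed, $f_0>0$ in this case, because the gradient of $f$ vanishes at an interior zero. Then either $\rho_nf_0\leqslant1/2$, so that the first numerator is bounded below, or $(\rho_nh^2)^{-1}\leqslant2f_0h^{-2}=o(n^{-1})$. If $\sigma=0$ and $f_0(1-\rho_nf_0)$ is bounded away from zero, (A7) below gives a multiplicative error with $\sigma_n^2$ in place of $\sigma^2$.

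*Remark* 3. Dividing by the true $\rho_n$ does not rescue (4). The estimator $\hat p^*/\rho_n$ is linear in the edges, so the proof applies without Lemma A1 and with $U$ replaced by 1. For any sequence $\rho_n$, it gives (6) without the exponential term, and (7) with

$$
\sigma^2=f_u^2\,u(1-u)+2f_uf_v\,u(1-v)+f_v^2\,v(1-v),
$$

the derivatives being evaluated at $(u,v)$.

### 3.3. *Consequences for the published formulae*

Let $\tau=2f_u(u,v)f_v(u,v)(u+v)(2-u-v)$, which is the limit of $n$ times the second term in (4).

PROPOSITION 1. *Assume the conditions of Theorem 1, with $u<v$.*

(i) *If $\Delta f(u,v)\neq0$ and $N\rho_n\geqslant2\log n$ for all large $n$, then (3) holds.*

(ii) *If $f_0>0$ and $\rho_nh^2/n\to0$, then (4) holds.*

(iii) *If $\sigma^2\neq\tau$ and $\rho_nh^2/n$ does not tend to zero, then (4) fails.*

Thus, off the diagonal and where $f_0>0$ and $\sigma^2\neq\tau$, the published variance is correct exactly when its second term is of smaller order than the edge noise. This covers the sparse regime $\rho_n\propto n^{-1}\log^3n$ considered by Chandna et al. (2022), with bandwidths of their recommended order $\rho_n^{-1/6}n^{2/3}$. It excludes dense networks.

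Since $\sigma^2/n$ does not involve $h$, the correction leaves the leading pointwise trade-off between bias and variance unchanged off the diagonal. When $\sigma>0$, however, no bandwidth allowed in Theorem 1 makes the mean squared error decay faster than $1/n$. Our results are pointwise, and we make no claim about integrated error.

## APPENDIX

### A.1. *Dividing by the number of edges*

LEMMA A1. *Let $Y_e$ be finitely many independent Bernoulli variables with means $p_e\leqslant q\leqslant1$. Let $M=\sum_eY_e$, and suppose that $\lambda=E(M)\geqslant4$. Then for all $e$ and $e'$, equal or not,*

$$
E\left(\frac{Y_e}{M}\right)=\frac{p_e}{\lambda}\left[1+O\left\{\frac q\lambda+\exp(-\lambda)\right\}\right],\qquad
E\left(\frac{Y_eY_{e'}}{M^2}\right)=\frac{E(Y_eY_{e'})}{\lambda^2}\left\{1+O\left(\frac1\lambda\right)\right\},
$$

*with absolute implied constants.*

*Proof.* Let $r\in\{1,2\}$ be the number of distinct indices involved, and let $M'$ be the sum of the remaining variables. Its mean $\lambda'$ lies in $[\lambda-2q,\lambda]$. By independence, the two expectations equal $p_eE\{(M'+1)^{-1}\}$ and $E(Y_eY_{e'})E\{(M'+r)^{-2}\}$.

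For $0\leqslant x\leqslant1$ and $0\leqslant p\leqslant q$ we have $(1-qx)^{p/q}\leqslant1-px\leqslant\exp(-px)$. Multiplying over the terms of $M'$ gives

$$
(1-qx)^{\lambda/q}\leqslant E\{(1-x)^{M'}\}\leqslant\exp(-\lambda'x).
$$

Integrate over $[0,1]$ against $x^{k-1}/(k-1)!$. The upper bound, and the lower bound with $k=1$, yield

$$
E\left\{\frac1{(M'+1)\cdots(M'+k)}\right\}\leqslant\frac1{\lambda'^{\,k}},\qquad E\left(\frac1{M'+1}\right)\geqslant\frac{1-\exp(-\lambda)}{\lambda+q}.
$$

Taking $k=1$ proves the first claim. For the second, Jensen's inequality and the cases $k=2,3$ give

$$
\frac1{(\lambda+2)^2}\leqslant E\left\{\frac1{(M'+r)^2}\right\}\leqslant E\left\{\frac1{(M'+1)(M'+2)}+\frac3{(M'+1)(M'+2)(M'+3)}\right\}\leqslant\frac1{\lambda'^{\,2}}+\frac3{\lambda'^{\,3}}.\qquad\square
$$

### A.2. *Proof of Theorem 1*

Write $\rho=\rho_n$ and $\eta=(\rho h^2)^{-1}$, and let $e=(i,j)$ range over the $N$ pairs with $i<j$. Since $\rho\leqslant1$ and $h=o(n)$, both $n^{-2}$ and $(N\rho)^{-1}$ are $o(\eta)$. All bounds in the $O$ and $o$ terms are nonrandom unless a random variable is displayed, and $n$ is taken large.

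*Step* 1: *the weights.* Put $(s_e,t_e)=(n/h)(i_n-u,\,j_n-v)$ and $Z_e=(1,s_e,t_e)^{\mathrm T}$. Then $\hat p^*=\sum_ew_eA^*_e$, where

$$
w_e=(1,0,0)\Big(\sum_{e'\in W}Z_{e'}Z_{e'}^{\mathrm T}\Big)^{-1}Z_e\quad(e\in W),\qquad w_e=0\quad(e\notin W).
$$

These weights are nonrandom and satisfy $\sum_ew_eZ_e^{\mathrm T}=(1,0,0)$.

The points $(s_e,t_e)$, $e\in W$, form a grid with spacing asymptotic to $1/h$ in a region $\Omega$. This region is the square $[-1/2,1/2]^2$ if $u<v$, and its half $\{s<t\}$ if $u=v$. By convergence of Riemann sums, $h^2w_e=K(s_e,t_e)+o(1)$ uniformly on $W$, where $K$ is the unique affine function with $\int_\Omega K(s,t)(1,s,t)\,\mathrm ds\,\mathrm dt=(1,0,0)$. In particular, $\int_\Omega K^2=K(0,0)$. Direct integration gives the following values.

| Region | $K(s,t)$ | $\int Ks^2=\int Kt^2$ | $\int Kst$ |
|---|---|---|---|
| Square | $1$ | $1/12$ | $0$ |
| Triangle | $6-12(t-s)$ | $1/20$ | $1/10$ |

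Consequently,

$$
\max_e|w_e|=O(h^{-2}),\qquad\sum_e|w_e|=O(1),\qquad h^2\sum_ew_e^2\to\kappa. \tag{A1}
$$

In the second-order Taylor expansion of $f$ at $(u,v)$, the weights annihilate the linear terms, so

$$
m_n=\sum_ew_ef(i_n,j_n)=f_0+\{B+o(1)\}h^2/n^2. \tag{A2}
$$

*Step* 2: *averaging over the edges.* Define

$$
F_e=f(\xi_{(i)},\xi_{(j)}),\qquad T=\sum_ew_eF_e,\qquad U=N^{-1}\sum_eF_e,\qquad G=\{U\geqslant1/2\}.
$$

We have $\hat f^*=N\sum_ew_eA^*_e/M$. Given $\xi$, the $A^*_e$ are independent with means $p_e=\rho F_e$, and

$$
E(A^*_eA^*_{e'}\mid\xi)=p_ep_{e'}+I(e=e')\,p_e(1-p_e).
$$

On $G$, apply Lemma A1 termwise with $\lambda=N\rho U\geqslant N\rho/2$ and $q=\rho\max f$. Using (A1),

$$
E(\hat f^*\mid\xi)=T/U+O\{n^{-2}+\exp(-N\rho/2)\}, \tag{A3}
$$

$$
E\{(\hat f^*)^2\mid\xi\}=(T/U)^2+V+O\{(1+V)/\lambda\},
$$

where $V=(\rho U^2)^{-1}\sum_ew_e^2F_e(1-\rho F_e)=O(\eta)$. The error in (A3) is $O\{(N\rho)^{-1}\}$, and $(N\rho)^{-1}$ is both $o(1)$ and $o(\eta)$. Subtracting the square of (A3) therefore gives

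$$
\mathrm{var}(\hat f^*\mid\xi)=V+o(\eta)\quad\text{on }G. \tag{A4}
$$

*Step* 3: *linearizing in the order statistics.* Uniformly in $e$,

$$
F_e=f(i_n,j_n)+\ell_e+O(D^2),\qquad\ell_e=f_u(i_n,j_n)\delta_i+f_v(i_n,j_n)\delta_j=O(D).
$$

Sum this once with weights $w_e$ and once with weights $1/N$. As $f$ is symmetric and Lipschitz with unit integral, $N^{-1}\sum_ef(i_n,j_n)=1+O(n^{-1})$. Hence

$$
U-1=O(D+n^{-1}),\qquad T-m_nU=L+O(D^2+n^{-1}),\qquad L=\sum_e\Big(w_e-\frac{m_n}N\Big)\ell_e=O(D).
$$

On $G$ we have $1/U=1+O(D+n^{-1})$, and so $T/U=m_n+L+O(D^2+n^{-1})$.

The complement of $G$ is negligible. By (2), $\mathrm{pr}(G^{\mathrm c})\leqslant2^8E\{(U-1)^8\}=O(n^{-4})$, while $|\hat f^*|\leqslant N\max_e|w_e|=O(n)$ always. Combining these bounds with (A3) and (2),

$$
E(\hat f^*\mid\xi)=m_n+L+R,\qquad E(R^2)=O\{n^{-2}+\exp(-N\rho)\}=o(\eta). \tag{A5}
$$

By (1), $E(L)=0$. Since $n^{-1}=o(h^2/n^2)$, equations (A2) and (A5) prove (6).

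*Step* 4: *the variance.* For $e\in W$ we have $F_e=f_0+O(D+h/n)$. By (A1), it follows that $V/\eta=\kappa f_0(1-\rho f_0)+O(D)+o(1)$ on $G$. Take expectations in (A4), noting that $G^{\mathrm c}$ contributes only $O(n^{-2})=o(\eta)$, to obtain

$$
E\{\mathrm{var}(\hat f^*\mid\xi)\}=\{\kappa f_0(1-\rho f_0)+o(1)\}\eta. \tag{A6}
$$

By (1), replacing each $\delta_i$ in $L$ by $I(\zeta\leqslant i_n)$ multiplies the variance by exactly $n+2$. That is, $\mathrm{var}(L)=\sigma_n^2/(n+2)$, where $\sigma_n^2=\mathrm{var}\{\psi_n(\zeta)\}$ and

$$
\psi_n(z)=\sum_e\Big(w_e-\frac{m_n}N\Big)\{f_u(i_n,j_n)I(z\leqslant i_n)+f_v(i_n,j_n)I(z\leqslant j_n)\}.
$$

By (A5) and the Cauchy–Schwarz inequality, $\mathrm{var}(L+R)=\mathrm{var}(L)\{1+o(1)\}+o(\eta)$. Adding (A6) gives

$$
\mathrm{var}(\hat f^*)=\{\kappa f_0(1-\rho f_0)+o(1)\}\eta+\{1+o(1)\}\sigma_n^2/n. \tag{A7}
$$

It remains to show that $\sigma_n^2\to\sigma^2$. The functions $\psi_n$ are uniformly bounded. Fix $z\notin\{u,v\}$. The weights $w_e$ sum to one, have bounded absolute sum, and are supported on a window shrinking to $(u,v)$. Their part of $\psi_n(z)$ therefore tends to $f_u(u,v)I(z\leqslant u)+f_v(u,v)I(z\leqslant v)$. Since $f_v(x,y)=f_u(y,x)$, the other part equals

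$$
-\frac{m_n}N\sum_{i\neq j}f_u(i_n,j_n)I(z\leqslant i_n)\ \longrightarrow\ -2f_0\int_z^1\!\!\int_0^1f_u(x,y)\,\mathrm dy\,\mathrm dx=2f_0\{g(z)-g(1)\}.
$$

The constant $g(1)$ does not affect the variance, so bounded convergence gives $\sigma_n^2\to\sigma^2$. This proves (7). $\square$

### A.3. *Proof of Proposition 1*

In case (i), $\exp(-N\rho_n/2)\leqslant n^{-1}=o(h^2/n^2)$ and $B\neq0$, so (6) implies (3).

For the other cases, continuity shows that the square bracket in (4) equals

$$
P_n=\{f_0(1-\rho_nf_0)+o(1)\}\eta+\{\tau+o(1)\}/n.
$$

In case (ii), $n^{-1}=o(\eta)$ and $\rho_n\to0$, so both $P_n$ and (7) are asymptotic to $f_0\eta$.

In case (iii), $\eta=O(n^{-1})$ along a subsequence. Along it, $P_n=O(n^{-1})$ and $\mathrm{var}(\hat f^*)-P_n=\{\sigma^2-\tau+o(1)\}/n$. This difference is not $o(|P_n|)$, so (4) fails. $\square$
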